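# K-means Recovers an Overcomplete ICA Mixing Matrix up to a Sharp Coherence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinnikov & Shalev-Shwartz (2014) connected K-means on whitened data to Independent Component Analysis (ICA) with a square mixing matrix, and asked whether K-means can also recover an overcomplete one. We show that it can, and we determine how much overcompleteness it tolerates. Suppose that $n$ independent Laplace sources are mixed into $d$ dimensions, and that the whitened columns have nearly equal norms and coherence $\mu\ge d^{-1/2}$. If $n\le d/(\mu\,\mathrm{polylog}\,d)$, then every global minimizer of the standard, unconstrained K-means objective with $2n$ centroids points at the signed columns, with mean squared error tending to zero. For a random mixing matrix this allows $n=d^{3/2}/\mathrm{polylog}\,d$. The result extends to every non-Gaussian log-concave scale mixture of Gaussians. The threshold $d/\mu$ is tight up to logarithmic factors: slightly above it, most optimal centroids can be nearly orthogonal to all the columns. We also show that the accuracy required of the whitening step is $(d/n)^2$, again up to logarithmic factors.

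## 1. Introduction

Whitening followed by K-means is one of the simplest ways to learn features from unlabeled data. Coates et al. (2011) found it competitive with far more elaborate methods, and observed that its centroids look like the edge filters produced by ICA (see also Coates & Ng, 2012).

Vinnikov & Shalev-Shwartz (2014) proposed an explanation: when the data follow an ICA model with sparse sources, the optimal centroids should be the ICA directions. They proved this for a constrained variant of K-means with two Laplace sources in the plane. The dictionaries used in practice, however, have many more elements than dimensions. Accordingly, they singled out the overcomplete case as the most intriguing of their open problems.

In this paper we treat that case. With $n$ sources in $d$ dimensions and coherence $\mu$, we prove that the optimal centroid directions match the whitened columns with mean squared error at most
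$$\mathrm{polylog}(d)\cdot\left(\mu n/d+d^{-2/5}\right).$$
We also construct examples in which recovery fails as soon as $\mu n/d$ is polylogarithmically large. Both results follow from a general theorem, which says that K-means selects the directions in which the data have the heaviest tails.

The closest result we know of is due to Schnass (2015). She shows that a criterion generalizing signed K-means has a *local* optimum near an overcomplete dictionary, provided the leading coefficients of each signal are separated from the rest. Independent Laplace sources have no such separation, and our results concern *global* optima. Agarwal et al. (2013) and Arora et al. (2014) learn overcomplete dictionaries with specially designed clustering procedures, assuming that most coefficients are zero. Overcomplete ICA can also be solved efficiently, and for larger $n$ than ours, by tensor and semidefinite methods (De Lathauwer et al., 2007; Goyal et al., 2014; Podosinnikova et al., 2019). Our purpose is to identify what the K-means objective itself computes.

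Our proofs borrow several tools. The main one is the Gaussian product inequality and tilting argument with which Mulgund (2026) proved the weak simplex conjecture. We use it as a one-sided substitute for the inequality of Šidák (1967). We also use normal comparison in the manner of Plackett (1954) and Berman (1964), and convexity in the mixing variances in the manner of Eskenazis et al. (2018).

## 2. Background and Basic Definitions

### 2.1. K-means

For a random vector $y\in\mathbb R^d$ and centroids $c=\{c_1,\dots,c_k\}$, the K-means objective is $J(c)=\mathbb E\min_j\|y-c_j\|^2$. We call $c$ *$\gamma$-optimal* if $J(c)\le\min J+\gamma$. We write $c_j=r_ju_j$, where $r_j\ge0$ and $\|u_j\|=1$. Minimizing $J$ is the same as maximizing the *gain*
$$G(c)=\mathbb E\|y\|^2-J(c)=\mathbb E\max_j\left(2r_j\langle y,u_j\rangle-r_j^2\right).\tag{1}$$

### 2.2. Overcomplete ICA

We observe $x=As$, where $A\in\mathbb R^{d\times n}$ has rank $d$ and $s_1,\dots,s_n$ are i.i.d. Throughout, $d\le n\le d^2$ and $d\le k\le 2n$, and the sources are admissible in the following sense.

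**Definition 1.** *A source is admissible if it has a log-concave density and has the form $s_i=\sqrt{Y_i}\,g_i$, where $g_i$ is standard Gaussian and $Y_i>0$ is independent of $g_i$, non-constant, and of mean one.*

The Laplace, logistic and hyperbolic secant distributions, scaled to unit variance, are admissible (Andrews & Mallows, 1974; Barndorff-Nielsen et al., 1982).

Let $T$ be a whitening matrix for $x$. Put $B=TA$ and $y=Tx=Bs$, so that $BB^\top=I$. Let $b_i$ be the columns of $B$, and put $a_i=b_i/\|b_i\|$. The average of $\|b_i\|^2$ is $\tau=d/n$.

**Definition 2.** *$A$ is $\mu$-incoherent if $\left|\langle b_i,b_l\rangle/\tau-\mathbf 1[i=l]\right|\le\mu$ for all $i,l$.*

This does not depend on the choice of $T$. For $n\ge2d$, the Welch bound forces $\mu=\Omega(d^{-1/2})$. We measure recovery by
$$\mathrm{err}(c)=\min_\pi\frac1k\sum_{j=1}^k\|u_j-\pi(j)\|^2,$$
where $\pi$ ranges over injective maps from $[k]$ to the $2n$ signed columns $\pm a_i$. For $k=2n$ these maps are bijections. Multiplying by $T^{-1}$ returns the estimated columns to the original coordinates.

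### 2.3. Additional Notation

Let $L=\log d$. The source distribution is fixed, $d$ is sufficiently large, and all constants depend only on the source distribution. Both $f\lesssim g$ and $f=\tilde O(g)$ mean $|f|\le L^Cg$ for a constant $C$.

Put $\varepsilon=\exp(-L^{3/2})$. A term is *negligible*, written "negl", if its absolute value is at most $d^C\varepsilon$. An event is *overwhelming* if it fails with probability $\exp(-\Omega(L^2))$. The standard Gaussian density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$.

For a unit vector $u$, define
$$w_i(u)=\langle u,b_i\rangle^2,\qquad v(u)=\sum_iw_i(u)Y_i,\qquad\kappa(u)=\sum_iw_i(u)^2.$$
Given $Y=(Y_i)$, the vector $y$ is Gaussian, so
$$p_u(t):=\mathbb P(\langle y,u\rangle>t)=\mathbb E\,\bar\Phi\big(t/\sqrt{v(u)}\big).$$
The *overlap* of two unit vectors is
$$\omega(u,u')=(u^\top BB^\top u')^2+\sum_iw_i(u)w_i(u').$$

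## 3. K-means and overcomplete ICA

The projection $\langle y,a_i\rangle$ is distributed approximately as $\sqrt\tau s_i+\sqrt{1-\tau}\,g$, where the Gaussian term collects the other sources. When $n\gg d\log^2d$, even the largest source in a sample contributes only $o(1)$ to its own projection. Recovery therefore cannot be explained by saying that each sample is assigned to its dominant source.

What distinguishes $a_i$ is a slightly heavier tail, with excess kurtosis of order $\tau^2$. The maximum in Equation (1) responds to tails. It also responds to the lengths of the centroids and the angles between them, and we must show that no choice of lengths and angles can compensate for a loss of order $\tau^2$. We do so by comparing every configuration with a Poisson model in which the projections are independent. No configuration does appreciably better than this model, and the true columns nearly attain its value.

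## 4. Main results

### 4.1. K-means recovers the mixing matrix

**Theorem 1.** *Let $A$ be $\mu$-incoherent with $\mu\ge d^{-1/2}$. Every $\gamma$-optimal set of $k$ centroids for the whitened data satisfies*
$$\mathrm{err}(c)\lesssim\frac{\mu n}{d}+\gamma\Big(\frac nd\Big)^2+d^{-2/5}.$$

When the bound tends to zero, K-means with $k=2n$ recovers all but a vanishing fraction of the columns. For smaller $k$, almost all centroids are close to distinct signed columns. The tolerance $\gamma$ also lets us pass to finite samples.

**Corollary 1.** *Let $A$ have i.i.d. standard Gaussian entries. Draw $d^{C}$ samples, for a large enough integer constant $C$, whiten them using their empirical second moments, and let $c$ minimize the empirical K-means objective. With probability at least $1-2/d$,*
$$\mathrm{err}(c)\lesssim n/d^{3/2}+d^{-2/5}.$$
*Here $T$ is the exact whitening matrix for which $\hat TT^{-1}$ is symmetric positive definite, $\hat T$ being the empirical one.*

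### 4.2. The threshold is tight

**Theorem 2.** *There is a constant $C$ with the following property. If $d$ is a power of two and $L^C/\sqrt d\le\mu\le1/L$, then there is a $\mu$-incoherent $A$ with $n\le L^Cd/\mu$ such that, for every $d\le k\le2n$, every minimizer of $J$ satisfies*
$$\frac1k\sum_j\max_i\langle u_j,a_i\rangle^2\le\frac3L.$$

This mixing matrix is still identifiable from the distribution of $x$ (Eriksson & Koivunen, 2004), so the failure belongs to K-means.

### 4.3. K-means selects heavy-tailed directions

In this subsection $y=Bs$, where $B$ is any matrix of rank $d$ with $BB^\top\preceq I$. Call $p(t)=\mathbb P(X>t)$ a *regular tail* if $X$ is a centered Gaussian scale mixture with unit variance and a log-concave density. Given such a $p$, define $z$ by
$$kp(z)=L^2.$$
Let $C_1$ be a sufficiently large constant, fixed in the proof of Lemma 3.

**Definition 3.** *A profile of $y$ consists of a regular tail $p$, a function $\Delta$ from the unit sphere to $[0,1]$, and a number $\eta\in[1/k,1]$, with three properties.*

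1. *For all unit $u$ and all $t\ge z/2$, $\;p_u(t)\le(1+\eta-\Delta(u))\,p(t)+\mathrm{negl}$.*
2. *There are $m=\lfloor k/2\rfloor$ unit vectors $\theta_j$ with $p_{\theta_j}(t)\ge(1-\eta)p(t)-\mathrm{negl}$ for all $t\ge z$, whose overlaps $\omega_{jl}$ satisfy $\max_{j\ne l}\omega_{jl}\le L^{-C_1}$ and $m^{-2}\sum_{j\ne l}\omega_{jl}\le\eta$.*
3. *$kp(\sqrt2z)\le\eta$.*

Thus $p$ is nearly the heaviest tail, it is attained in many different directions, and $\Delta(u)$ is a deficit of the direction $u$.

**Theorem 3.** *There is a constant $C_2$ such that, if $y$ has a profile $(p,\Delta,\eta)$ and $c$ is $\gamma$-optimal, then*
$$\frac1k\sum_j\Delta(u_j)\lesssim\eta+\gamma.$$
*Moreover, after deleting $\tilde O((\eta+\gamma)k)$ centroids, the remaining directions are at pairwise distance greater than $L^{-C_2}$.*

## 5. Proofs of Theorems 3 and 1

We state four lemmas and derive the two theorems from them. The lemmas are proved in Appendix A, and the remaining results in Appendix B. Appendix A also shows that
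$$p_u(t)\le2^{-t}\qquad\text{for all unit }u\text{ and }t\ge2.\tag{2}$$

Fix a profile. The Poisson model is described by a random variable $\xi\ge z$ with $\mathbb P(\xi\le t)=e^{-kp(t)}$ for $t\ge z$. Let $X$ have tail $p$ and be independent of $\xi$, and put
$$R=\mathbb E\xi,\qquad Z=2R\xi-R^2,\qquad\ell_0=2Rz-R^2,\qquad W(r)=\mathbb E(2rX-r^2-Z)_+.$$
The gain of the model is $\mathbb EZ=R^2$, and $W(r)$ is the value of one additional centroid of length $r$. The first lemma shows that $R$ is essentially the best length.

**Lemma 1.** *We have $R=O(L)$, $\ell_0\ge z^2/4$, $p(\sqrt{\ell_0})\le2p(z)$ and $p(\sqrt{2\ell_0})\le2p(\sqrt2z)$. Also $1/k\lesssim W(R)\lesssim1/k$, and for all $r\ge0$,*
$$W(r)\le W(R)-\frac{\min\{1,(r-R)^2\}}{L^2k}+\mathrm{negl}.$$

The next two lemmas compare the data with the model, in opposite directions.

**Lemma 2.** *For any collection of at most $k$ unit vectors $u_j$ and thresholds $t_j\ge\sqrt{\ell_0}$,*
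$$\mathbb P\big(\forall j,\ \langle y,u_j\rangle\le t_j\big)\ge\exp\Big(-\sum_jp_{u_j}(t_j)\Big)-\tilde O(\eta).$$

**Lemma 3.** *For $t\ge z$, $\;\mathbb P(\max_j|\langle y,\theta_j\rangle|\le t)\le e^{-kp(t)}+\tilde O(\eta)$.*

*Proof of Theorem 3.* **A lower bound on the gain.** Integrate Lemma 3 over $0\le t\le L^2$, using its value at $z$ when $t<z$. The tail of $\xi$ beyond $L^2$ is negligible, so $\mathbb E\max_j|\langle y,\theta_j\rangle|\ge R-\tilde O(\eta)$. The centroids $\pm R\theta_j$ then show that
$$\max G\ge R^2-\tilde O(\eta).\tag{3}$$

**An upper bound on the gain.** Take any $k'\le k$ centroids, with scores $S_j=2r_j\langle y,u_j\rangle-r_j^2$. Put
$$G^+(c)=\mathbb E\max\{\ell_0,S_1,\dots,S_{k'}\}\ge G(c).$$
Zero centroids do not affect $G^+$, and $W(0)=0$. For the other centroids and $\ell\ge\ell_0$, the event $S_j>\ell$ is
$$\langle y,u_j\rangle>t_j(\ell):=\frac{\ell+r_j^2}{2r_j},\qquad\text{where }t_j(\ell)\ge\sqrt\ell.$$
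Put $\Lambda(\ell)=\sum_jp_{u_j}(t_j(\ell))$. By (2), levels $\ell>L^4$ contribute negligibly to all the integrals below. Lemma 2 therefore gives
$$G^+(c)\le\ell_0+\int_{\ell_0}^\infty\big(1-e^{-\Lambda(\ell)}\big)\,d\ell+\tilde O(\eta).$$
Let $\Lambda_*(\ell)=kp\big((\ell+R^2)/2R\big)$, so that $e^{-\Lambda_*(\ell)}=\mathbb P(Z\le\ell)$. We have
$$1-e^{-\Lambda}\le1-e^{-\Lambda_*}+e^{-\Lambda_*}(\Lambda-\Lambda_*),\qquad\int_{\ell_0}^\infty\mathbb P(Z\le\ell)\,p\Big(\frac{\ell+r^2}{2r}\Big)d\ell=W(r).$$
Together with property 1, these yield
$$G^+(c)\le R^2+\sum_j(1+\eta-\Delta(u_j))W(r_j)-kW(R)+\tilde O(\eta).$$
Up to a negligible term, $W(R)-(1-\Delta)W(r)$ is at least both $\Delta W(R)$ and $W(R)-W(r)$. By Lemma 1,
$$G^+(c)\le R^2+\tilde O(\eta)-\frac{L^{-C}}k\Big[k-k'+\sum_j\big(\Delta(u_j)+\min\{1,(r_j-R)^2\}\big)\Big].\tag{4}$$
Comparing (3) and (4) proves the first claim.

**Separation.** Let $\delta=L^{-C_2}$. By (3) and (4), only $\tilde O((\eta+\gamma)k)$ centroids have $|r_j-R|>\delta$. Among the others, choose a maximal family of disjoint pairs $(j,l)$ with $\|u_j-u_l\|\le\delta$, and let $N$ be its size. Removing $c_l$ from each pair lowers $G^+$ by at most
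$$\sum_{\text{pairs}}\mathbb E\,|S_l-S_j|\,\mathbf 1[S_l>\ell_0]\lesssim N\delta/k.$$
Here we used $\|c_j-c_l\|=O(L\delta)$, $|r_j^2-r_l^2|=O(L\delta)$, $\mathbb P(S_l>\ell_0)\lesssim1/k$, and (2). Applying (4) to the reduced set gives
$$N/k\lesssim\eta+\gamma+N\delta/k,$$
with a hidden exponent that does not depend on $C_2$. For large $C_2$ it follows that $N\lesssim(\eta+\gamma)k$. Delete the paired centroids and those of atypical length. Maximality of the family gives the second claim. □

It remains to find a profile for an incoherent matrix.

**Lemma 4.** *Suppose $A$ is $\mu$-incoherent and $d^{-1/2}\le\mu\le\tau L^{-C}$, for a large enough constant $C$. Then $y$ has a profile with*
$$\Delta(u)=L^{-C'}\tau^2\big(1-\max_i\langle u,a_i\rangle^2\big),\qquad\eta\lesssim\tau\mu+\tau^2d^{-2/5},$$
*where $C'$ is a constant.*

*Proof of Theorem 1.* Since $\mathrm{err}(c)\le4$, we may assume the hypothesis of Lemma 4. Let $\mathcal E=\mu/\tau+\gamma/\tau^2+d^{-2/5}$, and let $\pi(j)$ be a signed column nearest to $u_j$. Then $\|u_j-\pi(j)\|^2\le2(1-\max_i\langle u_j,a_i\rangle^2)$, and by Theorem 3 the average of these numbers is $\tilde O(\mathcal E)$.

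Discard the centroids deleted in Theorem 3, and those with $\|u_j-\pi(j)\|>L^{-C_2}/2$. By Markov's inequality, $\tilde O(\mathcal Ek)$ centroids are discarded. On the rest, $\pi$ is injective by separation. Reassign the discarded centroids to unused signed columns, at a cost of at most $4$ each. □

## 6. Interpreting the role of whitening

Coates et al. (2011) reported that K-means depends strongly on whitening. In our model the reason is that a small advantage in variance competes with an advantage in kurtosis of size $\tau^2$. We model imperfect whitening by a matrix $S$ close to the identity.

**Theorem 4.** *Let $A$ be $\mu$-incoherent with $d^{-1/2}\le\mu\le\tau$. Let $0<\beta\le1/2$, let $S$ be symmetric with $\sqrt{1-\beta}\,I\preceq S\preceq I$, and let $c$ minimize the K-means objective for $Sy$.*

1. *The centroids $Sc=\{Sc_j\}$ satisfy $\mathrm{err}(Sc)\lesssim\mu/\tau+\beta/\tau^2+d^{-2/5}$.*
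2. *If $S$ equals $I$ on a subspace $E$ of dimension $\lceil d/2\rceil$ and $\sqrt{1-\beta}\,I$ on $E^\perp$, then $\frac1k\sum_j\mathrm{dist}(u_j,E)^2\lesssim\tau^2/\beta$.*

For a random $E$, every column has about half of its squared norm outside $E$, with high probability. So recovery survives every anisotropy polylogarithmically smaller than $(d/n)^2$, and it can be destroyed by one that is polylogarithmically larger.

## 7. Discussion and Open Problems

We have shown that the standard K-means objective solves overcomplete ICA up to $n\approx d/\mu$, and that coherence alone cannot guarantee more. The results are asymptotic, and we have not optimized the powers of $\log d$.

Several questions remain. Our error is an average over centroids, so a vanishing fraction of the columns may be missed. Our theorems concern near-optimal solutions and do not show that Lloyd's algorithm finds one. Sources with polynomial tails, and the range $k>2n$, are not covered. Finally, the matrices in Theorem 2 are highly structured, and we do not know whether recovery continues beyond $d^{3/2}$ for random matrices. A natural route would be a version of Lemma 2 that accounts for the dimension in which the centroids lie.

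## References

Agarwal, A., Anandkumar, A., and Netrapalli, P. A clustering approach to learn sparsely-used overcomplete dictionaries. arXiv:1309.1952, 2013.

Andrews, D. F. and Mallows, C. L. Scale mixtures of normal distributions. *J. Royal Statistical Society B*, 1974.

Arora, S., Ge, R., and Moitra, A. New algorithms for learning incoherent and overcomplete dictionaries. In *COLT*, 2014.

Barndorff-Nielsen, O., Kent, J., and Sørensen, M. Normal variance-mean mixtures and z distributions. *International Statistical Review*, 1982.

Berman, S. M. Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics*, 1964.

Coates, A. and Ng, A. Y. Learning feature representations with k-means. In *Neural Networks: Tricks of the Trade*, 2012.

Coates, A., Ng, A. Y., and Lee, H. An analysis of single-layer networks in unsupervised feature learning. In *AISTATS*, 2011.

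Dasgupta, S. and Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

De Lathauwer, L., Castaing, J., and Cardoso, J.-F. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Processing*, 2007.

Eriksson, J. and Koivunen, V. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 2004.

Eskenazis, A., Nayar, P., and Tkocz, T. Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability*, 2018.

Fickus, M., Mixon, D. G., and Tremain, J. C. Steiner equiangular tight frames. *Linear Algebra and its Applications*, 2012.

Goyal, N., Vempala, S., and Xiao, Y. Fourier PCA and robust tensor decomposition. In *STOC*, 2014.

Mulgund, A. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

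Plackett, R. L. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.

Podosinnikova, A., Perry, A., Wein, A., Bach, F., d'Aspremont, A., and Sontag, D. Overcomplete independent component analysis via SDP. In *AISTATS*, 2019.

Schnass, K. Local identification of overcomplete dictionaries. *JMLR*, 2015.

Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

Vinnikov, A. and Shalev-Shwartz, S. K-means recovers ICA filters when independent components are sparse. In *ICML*, 2014.

Wocjan, P. and Beth, T. New construction of mutually unbiased bases in square dimensions. *Quantum Information and Computation*, 2005.

## A. Proofs of the lemmas

### A.1. Preliminary estimates

**Mixing variances.** A log-concave variable has an exponential moment, and $\mathbb Ee^{\lambda s_1}=\mathbb Ee^{\lambda^2Y_1/2}$. Hence $Y_1$ is subexponential. By Bernstein's inequality, for each fixed $\alpha\in\mathbb R^n$ the event
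$$\Big|\sum_i\alpha_i(Y_i-1)\Big|\le L^2\|\alpha\|_2\tag{5}$$
is overwhelming. Splitting at $Y_i=L^2$ also shows that, for any random variable $f$ with values in $[\varepsilon^2,1]$,
$$\mathbb E\,(1+Y_i)^2f\lesssim\mathbb Ef.\tag{6}$$

**The conditional tail.** For $t\ge1$ put $F_t(v)=\bar\Phi(t/\sqrt v)+\varepsilon$. This is increasing in $v\ge0$. With $h=t/\sqrt v$, its $r$-th derivative is $v^{-r}\phi(h)$ times a polynomial in $h$, and $1/v\le h^2$. For $h\le L$ we have $\phi(h)=O(L\bar\Phi(h))$. For $h>L$ the first three derivatives are smaller than $\varepsilon$ in absolute value. Hence there is $K_0=L^C$ such that
$$|F_t^{(r)}(v)|\le K_0F_t(v),\qquad r=1,2,3.\tag{7}$$
In particular, $\log F_t$ is $K_0$-Lipschitz. For $0<v\le t^2/4$ we also have
$$F_t''(v)=\frac{h(h^2-3)\phi(h)}{4v^2}\ge\frac{F_t(v)-\varepsilon}{4v^2}.\tag{8}$$

**Regular tails.** Let $p$ be regular and put $\Psi=-\log(2p)$ on $[0,\infty)$. Then $\Psi(0)=0$, and $\Psi$ is convex by log-concavity. The identity $\bar\Phi(h)=\frac1\pi\int_0^{\pi/2}e^{-h^2/(2\sin^2\alpha)}d\alpha$ shows that $p(\sqrt{\cdot})$ is a mixture of exponentials, so $\Psi(\sqrt{\cdot})$ is concave. Consequently, for $\lambda\ge1$,
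$$\lambda\Psi(t)\le\Psi(\lambda t)\le\lambda^2\Psi(t),\qquad\Psi(t)\le t\Psi'(t)\le2\Psi(t).\tag{9}$$

Chebyshev's inequality gives $p(2)\le1/8$, so $p(t)\le2^{-t}$ for $t\ge2$. Each $\langle y,u\rangle$ is a log-concave scale mixture of variance at most one, which proves (2). A log-concave density of unit variance is bounded by one, so $p(1/4)\ge1/4$. Since $L/2\le\Psi(z)\le2L$, Equation (9) gives $\Omega(\sqrt L)\le z\le O(L)$, and
$$\frac L{4z}\le\Psi'(t)\le\frac{8Lt}{z^2}\quad(t\ge z/2),\qquad kp((1+\alpha)z)\le L^2e^{-\alpha L/2}\quad(\alpha\ge0).\tag{10}$$

Finally, suppose the mixing variance of $p$ is within $L^{-3}$ of one with overwhelming probability. Since $z=O(L)$, we then have $\bar\Phi(z)\le2p(z)$ and $p(\sqrt2z)\le2\bar\Phi(\sqrt2z)+\mathrm{negl}$. As $\bar\Phi(\sqrt2z)\lesssim\bar\Phi(z)^2$, in this case
$$kp(\sqrt2z)\lesssim1/k.\tag{11}$$

### A.2. Proof of Lemma 1

Since $\mathbb P(\xi>t)\le kp(t)$ for $t\ge z$, Equation (10) gives $z\le R\le z(1+O(\log L/L))$. Hence $\ell_0=z^2-(R-z)^2=z^2(1-o(1/L))$, and the claims about $\ell_0$ follow from (9). Convexity of $\Psi$ gives $\mathbb E(X-t)_+\le p(t)/\Psi'(t)$. Therefore $W(R)=2R\,\mathbb E(X-\xi)_+\lesssim1/k$.

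For $r>0$ put
$$t_r=\frac{Z+r^2}{2r}=\xi+\frac{(\xi-r)^2-(\xi-R)^2}{2r}.$$
Then $t_r\ge\sqrt{\ell_0}$ and $\partial_rt_r=(r-t_r)/r$. Differentiating gives
$$W'(r)=2\,\mathbb E\,(X-r)\mathbf 1[X>t_r],\qquad W''(r)=-2\,\mathbb E\,p(t_r)\Big(1-\frac{(t_r-r)^2\Psi'(t_r)}r\Big).$$
At $r=R$ we have $t_R=\xi$. On $(z,\infty)$ the density of $\xi$ is $-kp'e^{-kp}$, and $\mathbb P(\xi=z)=e^{-L^2}$. Thus
$$W'(R)=\frac2k\,\mathbb E\,(\xi-R)\mathbf 1[\xi>z]=\frac2k(R-z)e^{-L^2},$$
which is negligible.

Let $\mathcal I=\{r:|r-R|\le zL^{-2/3}\}$. For $r\in\mathcal I$ we have $|t_r-r|=O(|\xi-R|+|r-R|)$. We make three observations.

- If $\xi\le z(1+L^{-2/3})$, then by (10) the fraction in $W''$ is $O(L^{-1/3})\le1/2$.
- The remaining values of $\xi$ contribute $o(1/k)$ to $W''$. Indeed $p(t_r)\le2L^2/k$, the fraction is $O(L\xi^3/z^3)$, and the tail bound in (10) supplies a factor $e^{-L^{1/3}/2}$.
- With probability $1/e$ we have $kp(\xi)\ge1$. Then $\xi\le z(1+4\log L/L)$ and $t_r\le\xi(1+O(L^{-4/3}))$, so $p(t_r)\ge1/(2k)$ by (9).

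Together these give $W''\le-1/(6k)$ on $\mathcal I$.

To the left of $\mathcal I$ we have $r<\sqrt{\ell_0}\le t_r$, so $W'>0$. To the right of $\mathcal I$, we use the fact that $p(t_r)$ and $t_r$ are oppositely monotone in $Z$:
$$W'(r)\le2\,\mathbb E\,p(t_r)\Big(t_r-r+\frac{4z}L\Big)\le2\,\mathbb E[p(t_r)]\Big(\frac{R^2-r^2}{2r}+\frac{4z}L\Big)<0.$$
It follows that $W(r)\le W(R)-\min\{|r-R|,zL^{-2/3}\}^2/(12k)+\mathrm{negl}$, which implies the stated inequality. Taking $r=0$ gives the lower bound on $W(R)$. □

### A.3. Proof of Lemma 2

We use two results of Mulgund (2026). In them, $g$ is a standard Gaussian scalar.

**(M1)** (Lemma 4.1 there, a special case of a theorem of Milman, Nakamura and Tsuji.) Let $(X_j)$ be a centered, possibly singular, Gaussian vector with unit variances. Let $f_j\ge0$ be bounded and log-concave, with $\mathbb Ef_j(g)>0$ and $\mathbb E\,gf_j(g)=0$. Then $\mathbb E\prod_jf_j(X_j)\ge\prod_j\mathbb Ef_j(g)$.

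**(M2)** (Lemma 5.2 and Proposition 5.3 there.) Let $\lambda=\phi/\Phi$. The map $\alpha\mapsto\alpha+\lambda(\alpha)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. The formula
$$U(\alpha+\lambda(\alpha))=\log\Phi(\alpha)+\lambda(\alpha)^2/2$$
defines a differentiable increasing bijection $U:(0,\infty)\to(-\infty,0)$. For $\beta>0$, the function $f_\beta(t)=e^{U'(\beta)t}\mathbf 1[t\le\beta]$ satisfies $\mathbb E\,gf_\beta(g)=0$ and $\mathbb Ef_\beta(g)=e^{U(\beta)}$.

We first run Mulgund's tilting argument with unequal thresholds $h_j>0$. Write $X_j=\langle\mathbf g,\nu_j\rangle$, where $\mathbf g$ is a standard Gaussian vector and the $\nu_j$ are unit vectors. The function
$$\Gamma(\zeta)=\sum_jU(h_j+\langle\zeta,\nu_j\rangle)-\|\zeta\|^2/2$$
tends to $-\infty$ at infinity and at the boundary of its domain, so it has an interior maximizer $\zeta$. With $\beta_j=h_j+\langle\zeta,\nu_j\rangle$, stationarity says that $\zeta=\sum_jU'(\beta_j)\nu_j$. Hence
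$$\mathbb E\prod_jf_{\beta_j}(X_j)=\mathbb E\,e^{\langle\zeta,\mathbf g\rangle}\mathbf 1[\forall j,\ \langle\mathbf g-\zeta,\nu_j\rangle\le h_j]=e^{\|\zeta\|^2/2}\,\mathbb P(\forall j,\ X_j\le h_j).$$
By (M1), the logarithm of the last probability is at least $\Gamma(\zeta)\ge\Gamma(0)=\sum_jU(h_j)$.

As $h=\alpha+\lambda(\alpha)\to\infty$ we have $\alpha\lambda(\alpha)\to0$, and so $\lambda(\alpha)=O(\phi(h))$. Concavity gives $\log\Phi(\alpha)\ge\log\Phi(h)-\lambda(\alpha)^2$. Thus $U(h)\ge-\bar\Phi(h)-Ce^{-h^2}$ for $h$ above an absolute constant $h_0$, and
$$\mathbb P(\forall j,\ X_j\le h_j)\ge\exp\Big(-\sum_j\bar\Phi(h_j)\Big)-C\sum_je^{-h_j^2}.$$
If we take $C\ge e^{h_0^2}$, this holds trivially when some $h_j<h_0$.

Apply this inequality conditionally on $Y$, with $h_j=t_j/\sqrt{v(u_j)}$. Jensen's inequality gives the main term of the lemma. For the error term, note that $e^{-h^2}\le O(L)\bar\Phi(\sqrt2h)+\varepsilon$. Properties 1 and 3, with Lemma 1, then show that for every unit $u$ and every $t\ge\sqrt{\ell_0}$,
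$$\mathbb E\,e^{-t^2/v(u)}\le O(L)\,p_u(\sqrt{2\ell_0})+\varepsilon\lesssim\eta/k.\tag{12}$$
Summing over $j$ completes the proof. □

### A.4. Proof of Lemma 3

Put $f_j=F_t(v(\theta_j))$ and $\Lambda=2\sum_jf_j$.

**Step 1: conditioning on $Y$.** By (5), we may restrict to the overwhelming event on which, for all $j\ne l$, the conditional covariance of $\langle y,\theta_j\rangle$ and $\langle y,\theta_l\rangle$ is at most $2L^2\sqrt{\omega_{jl}}$ in absolute value.

Let $X_j$ be these projections divided by their conditional standard deviations, and let $h_j=t/\sqrt{v(\theta_j)}$. Dropping a constraint $|X_j|\le h_j$ only increases the probability. Drop those with $h_j>L$, which contribute negligibly to $\Lambda$. If the remaining sum $2\sum\bar\Phi(h_j)$ exceeds $L^2+1$, drop more until it lies in $[L^2,L^2+1]$.

The retained indices have $v(\theta_j)\ge L^{-2}$. If $C_1\ge15$, their correlations therefore satisfy $|\rho_{jl}|\le2L^4\sqrt{\omega_{jl}}\le L^{-3}$. Writing $\phi_j=\phi(h_j)$, we also have $\phi_j\lesssim f_j$ and $\sum\phi_j\lesssim1$.

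Let $\Pi(\sigma)$ be the probability of the retained constraints when all off-diagonal correlations are multiplied by $\sigma\in[0,1]$. Then $\Pi(0)\le e^{-\Lambda}+\mathrm{negl}$. For $\sigma<1$, Plackett's identity gives
$$\Pi'(\sigma)=2\sum_{j<l}\rho_{jl}\big(D_{jl}^+\pi_{jl}^+-D_{jl}^-\pi_{jl}^-\big).$$
Here $D_{jl}^\pm$ is the density of $(X_j,X_l)$ at $(h_j,\pm h_l)$, and $\pi_{jl}^\pm$ is the conditional probability of the other constraints given these values. The bivariate density formula gives $D_{jl}^\pm=\phi_j\phi_l(1+O(L^2|\rho_{jl}|))$.

Under the two conditionings, the other coordinates are two shifts of the same centered Gaussian vector. Its $i$-th coordinate has variance in $[1/2,1]$, and the shifts of that coordinate are $O(L(|\rho_{ij}|+|\rho_{il}|))=O(L^{-2})$. Its density within that distance of $\pm h_i$ is $O(\phi_i)$. A union bound yields
$$|\pi_{jl}^+-\pi_{jl}^-|\lesssim\sum_{i\ne j,l}\phi_i(|\rho_{ij}|+|\rho_{il}|).$$
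By Cauchy–Schwarz,
$$|\Pi'(\sigma)|\lesssim\sum_{j\ne l}\phi_j\phi_l\rho_{jl}^2+\sum_j\phi_j\Big(\sum_{l\ne j}\phi_l|\rho_{jl}|\Big)^2\lesssim\sum_{j\ne l}f_jf_l\,\omega_{jl}.$$
Integrating over $\sigma$ and $Y$, the probability in the lemma is at most
$$\mathbb Ee^{-\Lambda}+\tilde O\Big(\sum_{j\ne l}\omega_{jl}\,\mathbb Ef_jf_l\Big)+\mathrm{negl}.\tag{13}$$

**Step 2: averaging over $Y$.** Fix $j\ne l$. Let $M_i$ and $N_i$ be the conditional expectations of $f_j$ and $f_l$ given $Y_1,\dots,Y_i$. By (7),
$$0\le M_i-M_i|_{Y_i=0}\le K_0w_i(\theta_j)Y_iM_i,$$
and likewise for $N_i$. Given $Y_1,\dots,Y_{i-1}$, the covariance of $M_i$ and $N_i$ is at most the expected product of these two nonnegative differences. Using (6),
$$\mathbb EM_iN_i-\mathbb EM_{i-1}N_{i-1}\le L^Cw_i(\theta_j)w_i(\theta_l)\,\mathbb EM_iN_i.$$
Fix $C_1\ge\max\{15,C+1\}$. Iterating over $i$ gives
$$\mathbb Ef_jf_l\le(1+\tilde O(\omega_{jl}))\,\mathbb Ef_j\,\mathbb Ef_l.$$

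Property 1 gives $\mathbb Ef_j\lesssim1/k$, and (12) gives $\mathbb Ef_j^2\lesssim\eta/k$. By property 2, both $\mathrm{Var}\,\Lambda$ and the sum in (13) are $\tilde O(\eta)$, and $\mathbb E\Lambda\ge kp(t)-\tilde O(\eta)$. Finally, Taylor's theorem on $[0,\infty)$ gives $\mathbb Ee^{-\Lambda}\le e^{-\mathbb E\Lambda}+\frac12\mathrm{Var}\,\Lambda$. □

### A.5. Proof of Lemma 4

Let $p$ be the tail of $\sqrt\tau s_1+\sqrt{1-\tau}\,g$, where $g$ is an independent standard Gaussian. It is regular, with mixing variance $V_1$, where $V_i=1+\tau(Y_i-1)$. Fix $t\ge z/2$. For a nonnegative vector $w$ with $\sum w_i\le1$, put
$$v_w=1+\sum_iw_i(Y_i-1),\qquad H(w)=\mathbb EF_t(v_w).$$
Then $H(w(u))=p_u(t)+\varepsilon$ and $H(\tau e_1)=p(t)+\varepsilon$.

**Step 1: removing small weights.** Since $v_w-w_iY_i$ is independent of $Y_i$,
$$\partial_iH=\mathbb E\,(Y_i-1)\big[F_t'(v_w)-F_t'(v_w-w_iY_i)\big].$$
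By (7) and monotonicity of $F_t$, the bracket is at most $K_0w_iY_iF_t(v_w)$ in absolute value. So (6) gives $|\partial_i\log H|\lesssim w_i$. Lowering every weight by at most $\beta$ therefore changes $\log H$ by $\tilde O(\beta)$.

Given a unit vector $u$, put $w_i'=(w_i(u)-\tau\mu)_+$ and $\delta^2=1-\max_i\langle u,a_i\rangle^2$. Then
$$H(w(u))=(1+\tilde O(\tau\mu))\,H(w').\tag{14}$$
Let $\mathcal S$ be the support of $w'$. Gershgorin's theorem, applied to the Gram matrix of $(b_i)_{i\in\mathcal S}$, gives $\sum_{i\in\mathcal S}w_i(u)\le\tau(1+|\mathcal S|\mu)$. Also $w_i(u)\le\tau(1+\mu)(1-\delta^2)$. Hence
$$\sum_iw_i'\le\tau,\qquad\max_iw_i'\le\tau(1-\delta^2).$$

**Step 2: property 1.** By (9),
$$\mathbb P(V_1>z^2/16)\,\bar\Phi(4\lambda)\le p(\lambda z)\le e^{-\lambda L/2}\qquad(\lambda\ge1).$$
Taking $\lambda=L/36$ shows that $\max_iV_i\le t^2/4$ is overwhelming. Let $\psi$ equal $F_t$ on $[0,t^2/4]$ and continue along its tangent line. By (8), $\psi$ is convex. It grows at most linearly, so replacing $F_t$ by $\psi$ changes the expectations below negligibly. Put
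$$E_1=\mathbb E\psi(V_1),\qquad E_2=\mathbb E\psi\big((V_1+V_2)/2\big)\le E_1.$$

Set $V_0=1$. Draw two indices $I,I'$ independently, each equal to $i\ge1$ with probability $w_i'/\tau$ and to $0$ otherwise. Then $v_{w'}$ is the conditional mean of $(V_I+V_{I'})/2$ given $Y$. If $I=I'\ne0$, the expectation of $\psi((V_I+V_{I'})/2)$ is $E_1$. In every other case it is at most $E_2$, by Jensen's inequality. The first case has probability $\sum_i(w_i'/\tau)^2\le1-\delta^2$. Therefore
$$\mathbb E\psi(v_{w'})\le E_1-\delta^2(E_1-E_2).\tag{15}$$

To bound the gap, write
$$E_1-E_2=\frac12\,\mathbb E\int\psi''(v)\,\mathrm{dist}(v,\{V_1,V_2\})\,dv,$$
where the integral runs between $V_1$ and $V_2$. Since $Y_2$ is non-constant, there is a constant $\alpha\in(0,1)$ with $\mathbb P(|Y_2-Y_1|\ge\alpha\mid Y_1)\ge\alpha$ almost surely. On that event, restrict the integral to points within $\alpha\tau/(2K_0)$ of $V_1$. At these points $F_t(v)\ge F_t(V_1)/2$.

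With overwhelming probability $V_1,V_2\le\min\{L^2,t^2/4\}$, so (8) applies and gives
$$E_1-E_2\ge L^{-C'}\tau^2p(t)-\mathrm{negl}.$$
Combining this with (14) and (15) proves property 1, with $\eta=\tilde O(\tau\mu)$.

**Step 3: properties 2 and 3.** Take $\theta_j=a_j$ for $j\le m$. For $i\ne j$ we have $w_i(a_j)\le2\tau\mu^2\le\tau\mu$. So for $u=a_j$ the vector $w'$ is $\tau'e_j$, with $\tau-2\tau\mu\le\tau'\le\tau$. Step 1 gives
$$p_{a_j}(t)\ge(1-\tilde O(\tau\mu))\,p(t)-\mathrm{negl}.$$
The overlaps are at most $8\mu^2\le\min\{L^{-C_1},8\tau\mu\}$. This is property 2.

If $\tau\le L^{-5}$, then (11) gives $kp(\sqrt2z)\lesssim1/k$, and $1/k\le\mu^2\le\tau\mu$. Otherwise, (9) gives $kp(\sqrt2z)\lesssim k^{1-\sqrt2}\lesssim\tau^2d^{-2/5}$. This is property 3. □

## B. Proofs of Theorem 2, Theorem 4 and Corollary 1

Both theorems use the following expansion. Suppose $\kappa(u)\le(K_0L^5)^{-2}$, and put $\sigma^2=\sum_iw_i(u)$. By (5), $|v(u)-\sigma^2|\le L^2\sqrt{\kappa(u)}\le1/(K_0L^3)$ with overwhelming probability. Taylor's theorem and (7) then give, for $t\ge1$,
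$$p_u(t)=F_t(\sigma^2)\big(1+\tilde O(\kappa(u)^{3/2})\big)+\tfrac12\mathrm{Var}(Y_1)\,\kappa(u)F_t''(\sigma^2)+\mathrm{negl}.\tag{16}$$

### B.1. Proof of Theorem 2

**The matrix.** We place Hadamard matrices on the lines of a finite geometry, as in Wocjan & Beth (2005) and Fickus et al. (2012), and then replace each point by a small subspace.

Let $h$, $D$ and $N$ be the least powers of two that are at least $1/\mu$, $L^{C_1+2}$ and $hD^3L^{4C_3}$, respectively. The constant $C_3$ is chosen below. Put $\zeta=L^{-C_3}$ and $q=d/(hD)$. If the constant in the theorem is large enough, then $q\ge N$.

Let $\mathcal P=\mathcal X\times\mathbb F_q$, where $\mathcal X\subseteq\mathbb F_q$ has size $h$. For each of $N$ distinct slopes $\alpha$, the lines $\{(t,\alpha t+\beta):t\in\mathcal X\}$, $\beta\in\mathbb F_q$, partition $\mathcal P$. Distinct lines share at most one point. Placing a normalized $h\times h$ Hadamard matrix $\mathcal H$ on each line of slope $\alpha$ gives an orthonormal basis $O_\alpha$ of $\mathbb R^{\mathcal P}$.

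Choose orthonormal bases $Q_\alpha$ of $\mathbb R^D$ such that, for all unit $\theta$,
$$\Big|\frac1N\sum_\alpha\sum_{e\in Q_\alpha}\langle\theta,e\rangle^4-\frac3{D+2}\Big|\le\sqrt{D/N}.\tag{17}$$
Such bases exist. For independent uniformly random bases, the tensors $\sum_{e\in Q_\alpha}e^{\otimes4}$ have squared Frobenius norm $D$, so their average has mean squared deviation at most $D/N$.

Let $A=B$ have columns $N^{-1/2}\,o\otimes e$, where $o\in O_\alpha$ and $e\in Q_\alpha$ for a common slope $\alpha$. Then $BB^\top=I$, $n=Nd$, $\tau=1/N$, and $A$ is $(1/h)$-incoherent.

**Its kurtosis.** Write a unit vector $u$ in blocks $u[\nu]\in\mathbb R^D$, $\nu\in\mathcal P$. Put
$$\kappa_0=\frac{3\tau}{h(D+2)},$$
and note that $\tau^2\le\zeta^4\kappa_0$ and $\kappa_0\le\zeta^4$. If $u$ is supported on one block, then (17) gives $\kappa(u)=\kappa_0(1+O(\zeta))$.

In general, $\kappa(u)=\tau^2\sum\|\mathcal Hf\|_4^4$. The sum is over slopes $\alpha$, lines of slope $\alpha$, and $e\in Q_\alpha$, and $f$ is the vector of values $\langle u[\nu],e\rangle$ along the line. Splitting off the largest coordinate of $f$ leaves a vector $f'$ with $\|f'\|_2^4\le\sum_{\nu\ne\nu'}f_\nu^2f_{\nu'}^2$. Hence
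$$\|\mathcal Hf\|_4\le\Big(\frac1h\sum_\nu f_\nu^4\Big)^{1/4}+\Big(\sum_{\nu\ne\nu'}f_\nu^2f_{\nu'}^2\Big)^{1/4}.$$
Two points lie on at most one line, so the fourth powers of the second terms sum to at most one. Minkowski's inequality and (17) give
$$\kappa(u)\le\kappa_0\Big(\sum_\nu\|u[\nu]\|^4+O(\zeta)\Big).$$

**Its profile.** Let $p$ be the tail in a fixed direction supported on one block. Apply (16) with $\sigma=1$ and $t\ge z/2$. If $\bar\Phi(t)<\varepsilon$, all the tails are negligible. Otherwise $1/8\le F_t''(1)/F_t(1)\le K_0$, by (7) and (8). So property 1, and the tail condition of property 2 for all one-block vectors, hold with
$$\Delta(u)=\Omega(\kappa_0)\Big(1-\sum_\nu\|u[\nu]\|^4\Big),\qquad\eta=\tilde O(\zeta\kappa_0+1/d).$$
Property 3 follows from (11).

Distribute the $m$ vectors $\theta_j$ evenly among the $d/D$ blocks. A random choice makes all squared inner products within a block $O(L/D)$. Pairs in the same block form an $O(D/d)$ fraction of all pairs, and have overlap $O(L/D+\kappa_0)=O(L/D)$. Pairs in different blocks share at most one line, and have overlap at most $\tau^2\le\zeta^4\kappa_0$. This completes property 2.

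**Conclusion.** Theorem 3 gives
$$\frac1k\sum_j\Big(1-\sum_\nu\|u_j[\nu]\|^4\Big)\lesssim\zeta+\frac1{d\kappa_0},$$
with a hidden exponent independent of $C_3$. We have $d\kappa_0=\Omega(d\mu^2/(D^4L^{4C_3}))$. Choose $C_3$ large, and then the constant in the theorem large, so that the left side is at most $L^{-2}$.

Every block of $a_i$ has norm at most $h^{-1/2}$, and $\max_\nu\|u[\nu]\|^2\ge\sum_\nu\|u[\nu]\|^4$. Therefore
$$\langle u,a_i\rangle^2\le\frac2h+2\Big(1-\sum_\nu\|u[\nu]\|^4\Big).$$
Averaging over the centroids, with $h\ge L$, proves the theorem. □

### B.2. Proof of Theorem 4

For part 1, let $G_S$ be the gain for $Sy$, and let $c'$ be optimal for $y$. Comparing scores term by term gives
$$G(Sc)\ge G_S(c)\ge G_S\big((1-\beta)S^{-1}c'\big)\ge(1-\beta)G(c').$$
By (2), $G(c')\le\mathbb E\max_j\langle y,u_j'\rangle^2=O(L^2)$. So $Sc$ is $O(\beta L^2)$-optimal for $y$, and Theorem 1 applies.

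For part 2, we may assume $\tau\le L^{-C}$ for a large constant $C$, since otherwise the claim is trivial. Step 1 of Appendix A.5 shows that $\kappa(u)\le2\tau^2+2\tau\mu\le4\tau^2$ for the matrix $B$. The same bound holds for $SB$, because $\|Su\|\le1$. For $SB$ we have $\sigma^2=1-\beta\,\mathrm{dist}(u,E)^2$, and (16) gives
$$p_u(t)=(1+\tilde O(\tau^2))\,\bar\Phi(t/\sigma)+\mathrm{negl}.$$
Since $t\bar\Phi(t)$ decreases for $t\ge1$, we have $\bar\Phi(t/\sigma)\le\sigma\bar\Phi(t)$. Thus property 1 holds with
$$p=\bar\Phi,\qquad\Delta(u)=\beta\,\mathrm{dist}(u,E)^2/2,\qquad\eta=\tilde O(\tau^2).$$
Random unit vectors in $E$ have $\sigma=1$ and, with positive probability, all overlaps $O(L/d+\tau^2)\lesssim\tau^2$. This gives property 2, and (11) gives property 3. Theorem 3 completes the proof. □

### B.3. Proof of Corollary 1

We may assume $n\le d^{3/2}$. The matrix $B^\top B$ is a uniformly random projection of rank $d$. Applying the Johnson–Lindenstrauss estimate (Dasgupta & Gupta, 2003) to the vectors $e_i$ and $e_i\pm e_l$ shows that $A$ is $O(\sqrt{L/d})$-incoherent with probability at least $1-1/d$.

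Let $N=d^C$ be the sample size. By (2), with overwhelming probability all exactly whitened samples have norm at most $d$. Conditioning $y$ on that ball changes the expectations below negligibly. Apply Hoeffding's inequality on a $1/N$-net of the centroid sets contained in the ball of radius $2d$. With probability at least $1-1/d$, the empirical and population objectives then differ by at most $d^{O(1)}\sqrt{\log N/N}$ on all such sets, and the empirical second moment matrix $\hat\Sigma$ is equally close to $I$. The exponent $O(1)$ is absolute, and these events do not depend on the choice of $T$.

With $T$ as in the statement, $\hat T=\hat\Sigma^{-1/2}T$. Empirical whitening therefore changes the empirical objective by another $d^{O(1)}\sqrt{\log N/N}$. The empirically optimal centroids are cluster means, so they lie in the ball of radius $2d$. Projecting a population minimizer onto the ball of radius $d$ increases $J$ negligibly. Hence $c$ is $d^{-2}$-optimal when $C$ is large, and Theorem 1 gives the result. □
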